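# Learning Cardinal Utilities from Human Rankings in Log-Concave Random Utility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately rankings reveal the numerical utilities behind them when the evaluator's noise is unknown. Feedback comes from a random utility model with log-concave noise of variance at most $V$, and the utility range is limited by the spread of the noise. The goal is to recover every utility, up to one positive affine map. We prove that the minimax error after $n$ full rankings of $k$ items has order
$$\sqrt V\left(\sqrt{\frac{\log k}{n}}+\frac1{k^2\min\{k,\log n\}^2}\right).$$
We also treat adaptively chosen subsets with top-$m$ feedback. For $V=1$, depth $m\gtrsim\varepsilon^{-1/2}$ gives accuracy $\varepsilon$ at the cost required for known Gumbel noise. Below this depth the cost grows exponentially in a power of $1/(m\sqrt\varepsilon)$. Rankings of $o(\varepsilon^{-1/4})$ items at a time do not suffice even with unlimited data.

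## 1 Introduction

Human feedback is usually collected as an ordering and then used as a number. In Reinforcement Learning from Human Feedback (Christiano et al., 2017), a policy is a lottery over outcomes and is judged by its expected utility. Knowing that $A$ is better than $B$, and $B$ better than $C$, does not tell us whether $B$ beats a coin flip between $A$ and $C$. The usual remedy is to postulate a noise law, such as Gumbel or Gaussian, and fit the resulting Random Utility Model (RUM). The fitted gaps then depend on that postulate.

Alovisetti, Mussi and Metelli (2026) showed that the postulate is unnecessary for learning the *order*. For unknown log-concave noise of variance at most $V$, about $V/\varepsilon^2$ full rankings order all items whose utilities differ by at least $\varepsilon$. They do not reconstruct the utilities, and they leave top-$m$ feedback and subset selection open. We take up the following question.

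> Without knowing the noise, can the utilities themselves be recovered from ordinal feedback? How many rankings are needed, and how long must they be?

Write $\bar\varepsilon=\varepsilon/\sqrt V$. For full rankings of $k$ items, with $k$ large, $\bar\varepsilon$ small and confidence fixed, there are three regimes.

| Accuracy | Number of rankings |
|---|---|
| $\bar\varepsilon\ge k^{-2}$ | $\Theta(\bar\varepsilon^{-2}\log k)$ |
| $Ck^{-4}\le\bar\varepsilon\le(k\log k)^{-2}$ | $\exp\Theta\big(1/(k\sqrt{\bar\varepsilon})\big)$ |
| $\bar\varepsilon\le ck^{-4}$ | no finite number suffices |

Our contributions are as follows.

- **Cardinal Recovery with Unknown Noise.** We give an algorithm that uses some items as a ruler for measuring the others and then solves a convex program (Theorem 1).
- **The Required Depth of Feedback.** We prove lower bounds for all adaptive algorithms with top-$m$ feedback (Theorems 2 and 3). They place the onset of efficient learning at $m\approx\bar\varepsilon^{-1/2}$.
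- **The Minimax Rate.** For full rankings, the error bounds match up to constants for all $k\ge3$ and $n\ge\log k$ (Theorem 4).

Appendix A compares these results with earlier work.

## 2 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the overlap parameter $p$ of Section 3, and they are universal in the lower bounds. The imaginary unit is $\mathrm i$.

**Log-concavity.** Let $\nu$ be log-concave with density $f$, CDF $F$, quantile function $Q$ and variance at most $V$. Then $f\circ Q$ is concave on $(0,1)$, and $1/f(Q(1/2))\le\sqrt{12V}$ (Bobkov and Ledoux, 2019, Appendix B). In units where $f(Q(1/2))=1$, concavity gives
$$2\min\{q,1-q\}\le f(Q(q))\le2,\qquad Q'=1/(f\circ Q)\ \text{is convex}.\tag{1}$$

**A weak norm.** Call a function *regular* on an interval if its supremum norm, its Lipschitz constant and the total variation of its derivative are at most $C$. For an interval $J\subseteq[0,1]$, define the seminorm
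$$\|e\|_J=\sup\Big\{\Big|\int we\Big|:\ w\in C_c^\infty(\operatorname{int}J),\ \|w''\|_1\le1\Big\}.$$
By mollification, one may also test against any Lipschitz $w$ supported in $\operatorname{int}J$ whose derivative has total variation at most one. Hence $\|\psi e\|_J\le C\|e\|_J$ for regular $\psi$. Also $\|e\|_J\le\sup_J|e|$.

## 3 Problem Formulation

There are $k\ge3$ items with utilities $u\in\mathbb R^k$ and range $\Delta_u=\max_iu_i-\min_iu_i$. The noise law $\nu$ is unknown, centered, absolutely continuous and log-concave. The learner knows $V>0$ and $p\in(0,1/4]$ such that:

**(V)** The variance of $\nu$ is at most $V$.

**(O)** $2\Delta_u\le Q(1-p)-Q(p)$.

Some overlap condition like (O) is unavoidable. If all gaps exceed the width of the noise support, the feedback is deterministic and reveals only the order.

### 3.1 Feedback-generation Process

Fix a *depth* $m\in\{1,\dots,k\}$. In each round the learner presents a set $S\subseteq[k]$, which may depend on the past. The evaluator draws fresh values $U_i=u_i+N_i$, with $N_i$ i.i.d. from $\nu$, and lists the best $\min\{m,|S|\}$ items of $S$ in order.

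The case $m=1$ is winner-only feedback with subset selection. The case $m=k$ is full-ranking feedback, since presenting $[k]$ then simulates every other choice.

### 3.2 The PAC Objective

Rankings are unchanged when all the $U_i$ undergo a common positive affine map. Comparisons of expected utilities have the same invariance.

**Definition 1 (Cardinal accuracy).** A vector $\hat u$ is *cardinally $\varepsilon$-accurate* if $\max_i|a\hat u_i+b-u_i|<\varepsilon/2$ for some $a>0$ and $b\in\mathbb R$.

Such a vector correctly orders any two lotteries whose expected utilities differ by at least $\varepsilon$. For single items, this conclusion is the $\varepsilon$-accuracy of Alovisetti et al. (2026).

**Definition 2 (PAC objective).** An algorithm with an almost surely finite stopping time $T$ is *$(\varepsilon,\delta)$-PAC* if, on every instance satisfying (V) and (O), its output is cardinally $\varepsilon$-accurate with probability at least $1-\delta$. We write $n^\star(\varepsilon,\delta)$ for the infimum over such algorithms of the worst-case $\mathbb E[T]$.

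## 4 Recovering Cardinal Utilities

The algorithm uses a resolution $\omega$ and a sample size $n_0$:
$$\omega=C_1\bar\varepsilon^{-1/4},\qquad n_0=\big\lceil C_2\big(\omega^8+e^{C_2\omega^2/m}\big)\log(k/\delta)\big\rceil,$$
where $C_1,C_2$ are large constants. Cover $[k]$ by $\lceil(k-1)/(m-1)\rceil$ *batches* of size $m$, each containing item 1, and assign each $i\ne1$ to a batch containing it. Each batch is presented $n_0$ times in each of two phases.

### 4.1 The Ruler

For $\ell$ in a batch $S$, let $b_\ell$ be the average fraction of $S$ ranked below $\ell$ in the first phase. Put $g=\lceil10\log m\rceil$ and $M=\lfloor m/(5g)\rfloor$.

Fix an item $i$ assigned to $S$. Sort $S\setminus\{1,i\}$ by score and cut it into consecutive groups of $2g$ items, discarding the remainder. Keep the $M$ groups with the smallest score ranges. In a kept group $\ell_1,\dots,\ell_{2g}$, choose weights $\lambda_a\in[0,1]$ with
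$$\lambda_ab_{\ell_a}+(1-\lambda_a)b_{\ell_{a+g}}=b_{\ell_g},\qquad a=1,\dots,g.$$
Each second-phase ranking gives, for an item $j\in S$, the *readings*
$$B_a=\lambda_a\mathbf 1\{U_j>U_{\ell_a}\}+(1-\lambda_a)\mathbf 1\{U_j>U_{\ell_{a+g}}\}.$$
For $j\in\{1,i\}$, conditionally on $U_j=x$, all $Mg$ readings are independent. Their means are
$$q_a(x)=\lambda_aF(x-u_{\ell_a})+(1-\lambda_a)F(x-u_{\ell_{a+g}}).$$
The weights make these means agree to first order within a group.

Let $G(x)$ be the average of all $Mg$ means, and let $H_j$ be the CDF of $G(U_j)$. Wherever $G$ is invertible and both CDFs lie in $(0,1)$,
$$Q(H_1(y))-Q(H_i(y))=u_i-u_1.\tag{2}$$

### 4.2 The Position Estimators

Let $e_a$ be the $a$-th elementary symmetric polynomial. For $j\in\{1,i\}$, define
$$\Phi_z(x_1,\dots,x_g)=\sum_{a=0}^g(\mathrm iz)^a\frac{(g-a)!}{g!}e_a(x),\qquad Z_j(\xi)=\prod_{\text{kept groups}}\Phi_{\xi/M}(B_1,\dots,B_g).$$
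The statistic $Z_j(\xi)$ is nearly unbiased for $e^{\mathrm i\xi G(U_j)}$. Let $\bar Z_j$ be its second-phase average. Fix a smooth even cutoff $\chi$, supported in $[-1,1]$ and equal to one near zero, and set
$$\hat H_j(y)=\int_{-\infty}^y\frac1{2\pi}\int\chi(\xi/\omega)\bar Z_j(\xi)e^{-\mathrm i\xi y'}\,d\xi\,dy',$$
clipped to $[p/8,1-p/8]$.

We use these estimates only on a central window $J=[y_-,y_+]$. For $\ell\in S$, let $Y_\ell$ be the average of its readings in one round. Let $y_-$ be the largest empirical $p/2$-quantile among the $Y_\ell$, and $y_+$ the smallest empirical $(1-p/2)$-quantile.

### 4.3 The Algorithm

A superscript $(i)$ now indicates the ruler built for $i$. Let $\mathcal B$ be the convex set of functions $\beta$ on $[p/8,1-p/8]$ whose derivative is convex and takes values in $[1/2,4/p]$.

**Output recommendation.** Solve the following convex program to additive accuracy $\omega^{-4}$, and return $\hat u=v$:
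$$\min_{\beta\in\mathcal B,\ v\in\mathbb R^k,\ v_1=0}\ \ \max_{i\ne1}\ \big\|\beta(\hat H_1^{(i)})-\beta(\hat H_i^{(i)})-v_i\big\|_{J^{(i)}}.\tag{3}$$

**Theorem 1 (Sample complexity upper bound).** Let $Cm^{-4}\le\bar\varepsilon\le1$ and $\delta\in(0,1)$. The algorithm presents only sets of size $m$, is $(\varepsilon,\delta)$-PAC, and satisfies
$$T\le C\,\frac km\left(\frac1{\bar\varepsilon^{2}}+\exp\frac{C}{m\sqrt{\bar\varepsilon}}\right)\log\frac k\delta.$$

The proof is in Appendix B. Log-concavity gives $H_j$ two bounded derivatives on $J$, so $\hat H_j$ has uniform error $O(\omega^{-2})$ and weak error $O(\omega^{-4})$. The fitted $\beta$ need not be close to $Q$. Nevertheless, an exact identity bounds the error of $\hat u$ by the weak error plus the square of the uniform error.

## 5 Information-theoretic Lower Bounds

The results of this section are proved in Appendix C.

### 5.1 The Cost of Sampling

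**Theorem 2 (Lower bound with known noise).** If $\bar\varepsilon\le c$ and $\delta\le1/4$, then
$$n^\star(\varepsilon,\delta)\ge c\,\frac{k}{m\bar\varepsilon^2}\log\frac k\delta.$$
This holds even when the noise is a known Gumbel distribution.

Thus Theorem 1 is optimal up to constants whenever $m\ge C\bar\varepsilon^{-1/2}$.

### 5.2 The Cost of Short Rankings

**Theorem 3 (Lower bound with unknown noise).** Let $\bar\varepsilon\le c$ and $\delta\le1/4$.

1. Even with adaptively chosen sets of any size,
$$n^\star(\varepsilon,\delta)\ge c\exp\Big(c\min\Big\{\frac1{m\sqrt{\bar\varepsilon}},\ \bar\varepsilon^{-1/4}\Big\}\Big).$$
2. If $\bar\varepsilon\le cm^{-4}$, no algorithm that presents at most $m$ items at a time is $(\varepsilon,\delta)$-PAC.

Taking $m=2$ shows that the pairwise-preference probabilities can leave an error of order $\sqrt V$, however large $k$ is. These are the quantities estimated by rank-breaking. Taking $m=1$ shows that winner-only feedback needs at least $c\exp(c\bar\varepsilon^{-1/4})$ rounds.

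### 5.3 The Minimax Rate

**Theorem 4 (Full-ranking feedback).** Let $m=k\ge3$ and $n\ge\log k$. Let $\varepsilon^\star(n)$ be the infimum of those $\varepsilon$ for which some $(\varepsilon,1/4)$-PAC algorithm uses at most $n$ rankings. Then
$$\varepsilon^\star(n)=\Theta\left(\sqrt V\Big(\sqrt{\frac{\log k}n}+\frac1{k^2\min\{k,\log n\}^2}\Big)\right),$$
with constants depending only on $p$.

## 6 Open Challenges

We have not optimized the dependence on $p$, and it would be useful to replace (O) by a condition linking distant items through intermediate ones. For $m<k$, our upper bound multiplies the exponential term by $k/m$ while the lower bound does not, so the exact cost in that regime remains open. Finally, the hard instances of Theorem 3 have only three distinct utilities. An instance-dependent theory should quantify how much well-spread utilities help.

## References

- T. Alazard and C. Shao (2023). KAM via standard fixed point theorems. arXiv:2312.13971.
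- D. Alovisetti, M. Mussi and A. M. Metelli (2026). Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973.
- S. Bobkov and M. Ledoux (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. AMS* 261.
- S. Chatterjee and S. Mukherjee (2019). Estimation in tournaments and graphs under monotonicity constraints. *IEEE Trans. Inf. Theory* 65.
- Y. Cherapanamjeri, C. Daskalakis, G. Farina and S. Mohammadpour (2025). Learning correlated reward models: statistical barriers and opportunities. Preprint.
- P. Christiano et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- D. Coppersmith and T. Rivlin (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23.
- B. Hajek, S. Oh and J. Xu (2014). Minimax-optimal inference from partial rankings. *NeurIPS*.
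- Y. Han and J. Niles-Weed (2024). Approximate independence of permutation mixtures. Preprint.
- M. Herman (1979). Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations. *Publ. Math. IHÉS* 49, 5–233.
- J. Horowitz (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* 64.
- M. Levine (1970). Transformations that render curves parallel. *J. Math. Psych.* 7.
- I. Oliveira, N. Ailon and O. Davidov (2018). A new and flexible approach to the analysis of paired comparison data. *JMLR* 19.
- A. Saha and A. Gopalan (2019). Active ranking with subset-wise preferences. *AISTATS*.
- D. Sánchez Catalina and G. Cantwell (2025). Model inference for ranking from pairwise comparisons. arXiv:2512.15269.
- N. Shah et al. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR* 17.
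- K. Tian, W. Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS*.
- R. Vinayak, W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- J. Yellott (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psych.* 15.

## A Related Works

**Ranking and utility estimation.** The closest work is Alovisetti et al. (2026), from which we take the noise class and the PAC formulation. Their full-ranking result needs no overlap condition and recovers only the order. Hajek et al. (2014) and Shah et al. (2016) give minimax rates for utilities with known noise. Saha and Gopalan (2019) obtain the $k/m$ scaling for Plackett–Luce ranking. Theorem 2 is a bound of that type, proved here for our objective.

**Unknown noise.** Oliveira et al. (2018), Chatterjee and Mukherjee (2019), and Sánchez Catalina and Cantwell (2025) study pairwise comparisons with an unknown link. Yellott (1977) studies when different noise laws generate the same family of choice probabilities. Cherapanamjeri et al. (2025) separate pairs from triples in the correlated Gaussian model. To our knowledge, the dependence of cardinal accuracy on ranking length under unknown noise had not been determined.

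**Techniques.** Several ingredients have earlier sources.

- Equation (2) asks for a transformation that makes curves parallel, as in Levine (1970). Horowitz (1996) estimates transformation models using a continuous covariate, which is absent here.
- The resolution $\sqrt{k\min\{k,\log n\}}$ appears for binomial mixtures in Tian et al. (2017) and Vinayak et al. (2019). We borrow unbiased polynomial estimation and moment matching from that literature.
- Bounds on symmetric polynomials of centered vectors, as in Lemma 10, appear for example in Han and Niles-Weed (2024).
- Lemma 8 uses a sampling inequality in the spirit of Coppersmith and Rivlin (1992). Its composition $\Gamma$ is a version of the Mather invariant from one-dimensional dynamics, and it relies on the Arnold–Moser–Herman conjugacy theorem.

## B Technical Results and Proofs for Section 4

Rescale so that $f(Q(1/2))=1$. It suffices to obtain error $C\omega^{-4}$ in these units, since undoing the scaling multiplies it by at most $\sqrt{12V}$. The hypotheses of Theorem 1 let us assume $C\le\omega\le cm$.

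For a batch $S$ and $q\le p$, put
$$X(q)=\big[\max_Su+Q(q),\ \min_Su+Q(1-q)\big].$$
On $X(q)$, we have $F(x-u_\ell)\in[q,1-q]$ for all $\ell\in S$. By (O), $X(p)$ is nonempty. By (1), for $q'<q$ the interval $X(q')$ extends $X(q)$ by at least $(q-q')/2$ on each side.

Concavity of $f\circ Q$ makes $f$ regular on $[Q(p/8),Q(1-p/8)]$. Thus $G'$ is regular and at least $p/4$ on $X(p/8)$. Consequently $(G^{-1})'$ and $H_j'$ are regular on $G(X(p/8))$.

### B.1 The Ruler and the Window

**Lemma 5.** With probability at least $1-\delta/3$, in every kept group the means $q_a(x)$ differ by at most $C(g/m+\omega^{-4})$ for all $x$, and by at most $C(g^2/m^2+\omega^{-4})$ for $x\in X(p/8)$.

*Proof.* Let $t(r)=m^{-1}\sum_{\ell\in S}\int F(x-u_\ell)f(x-r)\,dx$. Then $\mathbb Eb_\ell=t(u_\ell)-1/(2m)$. By Hoeffding's inequality, all scores are within $\omega^{-4}$ of their means with the stated probability. We have
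$$t'(r)=\frac1m\sum_{\ell\in S}\int f(x-u_\ell)f(x-r)\,dx.$$
Integrating over $X(p/2)$ gives $t'\ge p^3/2$ on $[\min_Su,\max_Su]$. Also $t'$ is $8$-Lipschitz, because $f\le2$ is unimodal. Hence $w\mapsto F(x-t^{-1}(w))$ is $C$-Lipschitz on the image of this interval. Its derivative is $C$-Lipschitz when $x\in X(p/8)$.

There are at least $2M$ groups, and their score ranges sum to at most one. So in a kept group the numbers $t(u_\ell)$ span $O(g/m+\omega^{-4})$. Each weighted average $\lambda_at(u_{\ell_a})+(1-\lambda_a)t(u_{\ell_{a+g}})$ is within $2\omega^{-4}$ of $t(u_{\ell_g})$. The Lipschitz bound gives the first claim, and Taylor expansion at $t(u_{\ell_g})$ gives the second. ∎

From now on we condition on a first phase for which Lemma 5 holds.

**Lemma 6.** With probability at least $1-\delta/3$, every ruler satisfies $X(3p/4)\subseteq G^{-1}(J)\subseteq X(3p/8)$.

*Proof.* For each $\ell\in S$, we have $\mathbb E(Y_\ell-G(U_\ell))^2\le C/m$, since a self-comparison affects at most one reading. Thus $|Y_\ell-G(U_\ell)|\le m^{-1/3}$ except with probability $Cm^{-1/3}$.

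The $q$-quantile of $G(U_\ell)$ is $G(u_\ell+Q(q))$, which is $C$-Lipschitz in $q\in[p/4,1-p/4]$. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound now place $y_-$ and $y_+$ within $C(m^{-1/3}+\omega^{-4})$ of the endpoints of $G(X(p/2))$. Conclude using $G'\ge p/4$ on $X(p/8)$. ∎

### B.2 Accuracy of the Position Estimators

**Lemma 7.** With probability at least $1-2\delta/3$, the conclusion of Lemma 6 holds and, for every ruler and $j\in\{1,i\}$,
$$\sup_J|\hat H_j-H_j|\le C\omega^{-2},\qquad\|\hat H_j-H_j\|_J\le C\omega^{-4}.\tag{4}$$

*Proof.* Drop the index $j$. We prove (4) before clipping. Since $H\in[3p/8,1-3p/8]$ on $J$, clipping is then inactive there.

Put $\rho_x(\xi)=\mathbb E[Z(\xi)\mid U=x]\,e^{-\mathrm i\xi G(x)}-1$. Since $\Phi_z$ is multi-affine, conditional expectation replaces each $B_a$ by $q_a(x)$. For complex $|\xi|\le2\omega$, we have $|\xi/M|\le g/100$. Apply Lemma 10 in each group and multiply. With $d$ the spread from Lemma 5, this gives
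$$|\rho_x(\xi)|\le Ce^{2|\operatorname{Im}\xi|/M}|\xi|^2\big(d^2/m+m^{-9}\big).\tag{5}$$
Passing from the product to the sum of relative errors is valid because the right side is at most $Cm^{1/5}g^2/m\le1$. Applying Lemma 10 to the readings themselves, with $d=1$, gives
$$|Z(\xi)|\le e^{C\xi^2/m}\quad\text{for real }|\xi|\le\omega.\tag{6}$$

Let $K$ have Fourier transform $\chi$, and write $K_\omega(y)=\omega K(\omega y)$. Then
$$(\hat H-K_\omega*H)(y)=\frac1{2\pi}\int\chi(\xi/\omega)\frac{E_1(\xi)+E_2(\xi)+E_3(\xi)}{-\mathrm i\xi}e^{-\mathrm i\xi y}\,d\xi.$$
Here $E_1=\bar Z-\mathbb EZ$. The terms $E_2$ and $E_3$ are the contributions to $\mathbb E[\rho_U(\xi)e^{\mathrm i\xi G(U)}]$ from $U\in X(p/8)$ and $U\notin X(p/8)$, respectively. Define
$$\Upsilon(E)=\int_{-\omega}^\omega\frac{|E(\xi)|}{|\xi|(1+\xi^2)}\,d\xi.$$
A term $E$ contributes at most $C\omega^2\Upsilon(E)$ to the uniform error. It contributes at most $C\Upsilon(E)$ to the weak error, because test functions have Fourier transforms bounded by $C/(1+\xi^2)$.

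*Sampling error.* Comparing coefficients gives $|Z(\xi)-1|\le e^{|\xi|}-1$. Use this for $|\xi|\le1$ and (6) otherwise, splitting the integral at $|\xi|=\sqrt m$. With the supremum taken over all rankings,
$$\Lambda:=\Upsilon(\sup|Z-1|)\le C\big(1+e^{C\omega^2/m}/m\big).$$
We have $\mathbb E\Upsilon(E_1)\le\Lambda/\sqrt{n_0}$, and changing one observation changes $\Upsilon(E_1)$ by at most $2\Lambda/n_0$. By McDiarmid's inequality, $\Upsilon(E_1)\le\omega^{-4}$ for all rulers with probability at least $1-\delta/3$, provided $n_0\ge C\omega^8\Lambda^2\log(k/\delta)$. Our $n_0$ satisfies this: either $e^{C\omega^2/m}\le m$ and $\Lambda\le C$, or $\omega\le m<e^{C\omega^2/m}$.

*Central bias.* By (5) and the second bound of Lemma 5,
$$\Upsilon(E_2)\le C\log\omega\,\big(g^4m^{-5}+\omega^{-8}\big)\le C\omega^{-4}.$$

*Tail bias.* For $x\notin X(p/8)$ and $y\in J$, we have $|G(x)-y|\ge c$. Since $|\rho_x|\le1$ on the disc $|\xi|\le2\omega$ and $\rho_x(0)=0$, Cauchy's estimates bound the fourth derivative of $\chi(\xi/\omega)\rho_x(\xi)/\xi$ by $C\omega^{-5}$. Four integrations by parts show that $E_3$ contributes $O(\omega^{-4})$ uniformly on $J$.

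*Smoothing error.* Multiply $H$ by a smooth cutoff supported in $G(X(p/8))$ and equal to one within distance $c$ of $J$. Call the result $H_\circ$, so that $|H_\circ''|\le C$. Since $K$ decays rapidly, this changes $K_\omega*H$ by $O(\omega^{-4})$ on $J$.

Let $\tilde K$ have Fourier transform $(\chi(\xi)-1)/\xi^4$. Both $\tilde K$ and $\tilde K''$ are integrable, and
$$K_\omega*H_\circ-H_\circ=\omega^{-4}(\tilde K_\omega*H_\circ'')''.$$
Placing the outer derivatives on $\tilde K_\omega$ gives the uniform bound $C\omega^{-2}$. Placing them on the test function gives the weak bound $C\omega^{-4}$. ∎

### B.3 Proof of Theorem 1

The bound on $T$ follows from the choice of $n_0$. For accuracy, assume Lemmas 5–7 hold and translate so that $u_1=0$.

For $\beta\in\mathcal B$, the derivative $\beta'$ is regular on $[p/4,1-p/4]$, being bounded and convex on a larger interval. Thus $\beta'(H_j)$ is regular on $J$. Taylor expansion and (4) give
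$$\|\beta(\hat H_j)-\beta(H_j)\|_J\le C\|\hat H_j-H_j\|_J+C\sup_J|\hat H_j-H_j|^2\le C\omega^{-4}.\tag{7}$$
By (1), (2) and (7), the pair $(Q,u)$ is feasible for (3) with value $O(\omega^{-4})$. Applying (7) again, the computed pair $(\hat\beta,\hat u)$ satisfies $\|\hat\beta(H_1)-\hat\beta(H_i)-\hat u_i\|_J\le C\omega^{-4}$ for every ruler.

Put $\Psi=\hat\beta\circ F$ and $r_i(x)=\Psi(x)-\Psi(x-u_i)$. Now define $X(q)$ using all $k$ items, which can only shrink it. The substitution $y=G(x)$ gives
$$\Big|\int W(x)\big(r_i(x)-\hat u_i\big)dx\Big|\le C\omega^{-4}\|W''\|_1\tag{8}$$
for all $i$ and all smooth $W$ supported inside $X(3p/4)$.

Let $x_0=2\max u+Q(p)$. By (O), $x_0-u_\ell\in X(p)$ for every $\ell$, including $\ell=1$. Choose a smooth probability density $W$ supported within $p/10$ of $x_0$, with $\|W''\|_1\le C$. Each density $W_\ell(x)=\int_0^1W(x+su_\ell)\,ds$ is admissible in (8).

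If $\bar\Psi'=\Psi$, then
$$\int_{t-u_j}^tr_i=\bar\Psi(t)-\bar\Psi(t-u_i)-\bar\Psi(t-u_j)+\bar\Psi(t-u_i-u_j),$$
which is symmetric in $i$ and $j$. Averaging against $W(t)$ yields the exact identity
$$u_j\int W_jr_i=u_i\int W_ir_j.\tag{9}$$

Choose $j$ maximizing $|u_j|$, and let $C'$ be a large constant. If $|u_j|\le C'\omega^{-4}$, a small positive multiple of $\hat u$ is within $2C'\omega^{-4}$ of $u$. Otherwise, put $a=\hat u_j/u_j$. By (8) and (9),
$$|\hat u_i-au_i|\le C\omega^{-4}\quad\text{for all }i.$$
On $[Q(3p/4),Q(1-3p/4)]$ we have $\Psi'\ge3p/4$. Hence (8) gives $a\ge3p/4-C/C'\ge p/2$, and so $\|\hat u/a-u\|_\infty\le C\omega^{-4}$. Taking $C_1$ large completes the proof. ∎

## C Technical Results and Proofs for Section 5

Notation in this appendix is independent of Section 4 and Appendix B.

### C.1 Proof of Theorem 2

Take Gumbel noise of variance $V$. Set $u_1=0$ and $u_2=2\varepsilon$, and draw $u_3,\dots,u_k$ independently and uniformly from $\{0,2\varepsilon\}$. Condition (O) holds for $\bar\varepsilon\le c$. An accurate output identifies every $u_i$ by comparing $\hat u_i$ with $(\hat u_1+\hat u_2)/2$. We may assume $\mathbb ET<\infty$.

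A Gumbel ranking is the order in which independent exponential clocks ring. Their rates are $\lambda_i\in\{1,e^a\}$, with $a=\Theta(\bar\varepsilon)$. Reveal also the ringing times of the listed items. Let $n_i$ count the rounds in which $i$ is listed, and let $\tau_i$ be the total observed running time of its clock. The likelihood is $\prod_i\lambda_i^{n_i}e^{-\lambda_i\tau_i}$, so the posterior is a product measure.

Conditioning on the other clocks in each round shows that $\mathbb E[n_i-\lambda_i\tau_i\mid u]=0$. Let $\Lambda_i$ be the posterior log-odds of the true rate $\lambda_i$ against the false rate $\lambda_i'$. Then
$$\mathbb E[\Lambda_i\mid u]=\mathbb E[n_i\mid u]\Big(\log\frac{\lambda_i}{\lambda_i'}-1+\frac{\lambda_i'}{\lambda_i}\Big),\qquad\text{so}\qquad\sum_{i\ge3}\mathbb E\Lambda_i\le Ca^2m\,\mathbb ET.$$

Let $\pi_i\le1/2$ be the smaller posterior probability for item $i$. Given the data, the mean of $\Lambda_i$ is $h(\pi_i)$, where $h(x)=(1-2x)\log\frac{1-x}x$ is nonnegative, decreasing and convex on $(0,1/2]$.

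The PAC property implies $\mathbb E\prod(1-\pi_i)\ge1-\delta$. By Markov's inequality, with probability at least $1/3$ we have $\sum\pi_i\le-\log(1-3\delta/2)\le1.9\delta$. Jensen's inequality gives
$$\sum_{i\ge3}\mathbb E\Lambda_i\ge\frac{k-2}3\,h\Big(\frac{1.9\delta}{k-2}\Big)\ge ck\log\frac k\delta.$$
Comparing the two bounds proves the theorem. ∎

### C.2 Two Noise Distributions

Let $X$ have CDF $F_0(x)=x^2$ on $[0,1]$. Put $D=1/6$ and $W_q=qD+[3D/8,5D/8]$ for $q=0,\dots,5$.

**Lemma 8.** For every sufficiently large integer $L$, there are numbers $0<\theta<D_\pm\le1/3$ and increasing diffeomorphisms $H_\pm$ of $\mathbb R$ such that:

- (a) $H_\pm(X)$ is log-concave, with variance at most one and interquartile range at least $2D_\pm$.
- (b) $H_\pm(x+D)=H_\pm(x)+D_\pm$.
- (c) $\theta|D_+-D_-|\ge cL^{-4}$.
- (d) The CDFs of $H_\pm^{-1}(H_\pm(X)+\theta)$ agree outside the $W_q$. On each $W_q$, their difference is orthogonal to all polynomials of degree at most $L$.

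*Proof.* We first prescribe the maps $\Sigma_\pm=H_\pm^{-1}(H_\pm-\theta)$ so that (d) holds, and then solve for $H_\pm$. Fix a small constant $\kappa$, then a small constant $\vartheta$, and take $L$ large. Implied constants in $O(\cdot)$ do not depend on $\vartheta$ or $L$. Put
$$\theta=\frac\vartheta L,\qquad\eta=\theta^3L^2,\qquad\tau=\frac\eta{\sqrt\vartheta},\qquad w(x)=\frac1{1+L^2(x-D/2)^2}.$$

**Step 1: a change of coordinate.** With $T_{2L}$ the Chebyshev polynomial, define
$$\Pi(y)=\frac{1-T_{2L}(y)/T_{2L}(\mathrm i/L)}{1+L^2y^2}.$$
The numerator vanishes at $\pm\mathrm i/L$, and $|T_{2L}(\mathrm i/L)|=\cosh(2L\operatorname{arsinh}(1/L))\ge3$. Thus $\Pi$ is a real polynomial of degree $2L-2$, and $(1+L^2y^2)\Pi(y)\in[2/3,4/3]$ on $[-1,1]$. On $[-1/2,1/2]$, its $a$-th derivative is $O(L^a/(1+L^2y^2))$.

Let $W'=[D/4,3D/4]$. Choose a smooth $D$-periodic $v$ with
$$v''(x)=-\kappa L\,\Pi(x-D/2)\ \text{ on }W',\qquad\max\{|v-1|,\,|v'|,\,v''\}\le C\kappa\ \text{ everywhere}.$$
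To obtain it, cut off the prescribed second derivative outside $W'$, add a bump there to make its mean zero, and integrate twice. The bounds hold because $\int_{-1}^1L\Pi=O(1)$.

Set $z(x)=\int_{D/2}^x1/v$, with inverse $x(z)$, and let $s=z/\theta$. On $W'$, the derivative $x^{(a)}(z)=(v\,d/dx)^ax$ is a polynomial in $x$ of degree at most $2aL$. It is $O(L^{a-2}w)$ for $a\ge4$, since $v^{(r)}=O(L^{r-1}w)$ for $r\ge2$ and $L^2w\ge1$. So on $W_0$ the Taylor polynomial $Y(z)=\sum_{a=0}^3(-\theta)^ax^{(a)}(z)/a!$ satisfies
$$Y(z)-x(z-\theta)=O(\theta\eta w),\qquad Y'(z)-x'(z-\theta)=O(\eta w).\tag{10}$$
These estimates, and those of Step 3, also hold after any fixed number of $s$-derivatives.

**Step 2: weights that annihilate polynomials.** Fix smooth $1$-periodic functions $b\ge0$ and $\tilde b$ that vanish near the integers, with $\int_0^1b=1$ and $\tilde b=1$ on the support of $b$. Call $\{4j\le s\le4j+4\}$ *block $j$*, and keep the blocks contained in $W_0$. Let $w_j$ be the value of $w$ at $s=4j$, and put
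$$\mathcal L_j(P)=\int_{4j+1}^{4j+2}P(x(\theta s))\,b(s)\,ds.$$
We claim that there are real numbers $t_j$ with
$$t_0=1,\qquad\sum_j|t_j|/w_j=O(1),\qquad\sum_jt_j\mathcal L_j(P)=0\ \text{ whenever }\deg P\le17L.\tag{11}$$
By the Hahn–Banach theorem, it suffices to prove $|\mathcal L_0(P)|\le C\max_{j\ne0}w_j|\mathcal L_j(P)|$ for such $P$.

Rescale $W_0$ to $[-1,1]$. By the mean value theorem, $\mathcal L_j(P)=P(y_j)$ for a point $y_j$ of block $j$. Let $R=P\,\Pi\,(1-y^2)^{19L}$, and let $\|R\|$ be its maximum modulus on $[-1,1]$. By Chebyshev's extremal inequality, the maximum modulus of a polynomial of degree $d$ grows by at most $4^d$ from $[-1/2,1/2]$ to $[-1,1]$. Applying this to $P\Pi$ gives
$$|R(y)|\le\big(\tfrac{16}3(1-y^2)\big)^{19L}\|R\|.$$
So $|R|$ attains its maximum in $[-0.91,0.91]$. Bernstein's inequality gives $|R'|\le CL\|R\|$ on $[-0.95,0.95]$. The nodes $y_j$ with $j\ne0$ have gaps $O(\vartheta/L)$, so one of them has $|R(y_j)|\ge\|R\|/2$. Finally, $|P(y_0)|\le C\|R\|$ and $|R(y_j)|\le Cw_j|P(y_j)|$. This proves (11).

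Taking $P=1$ gives $\sum t_j=0$. Since $w_j$ decreases away from $j=0$ on each side,
$$|t_j|+\Big|\sum_{j'<j}t_{j'}\Big|=O(w_j).\tag{12}$$

**Step 3: the maps $\Sigma_\pm$.** A *cell* is an interval between consecutive integers in the coordinate $s$. A *cell map* is an increasing diffeomorphism of $\mathbb R$ that commutes with unit translation and is the identity near the integers.

Define cell maps $\varphi_j^\pm$ by the following equation for $s\in[4j+1,4j+2]$ and $z=\theta s$:
$$x\big(\theta\varphi_j^\pm(s)-\theta\big)=x(z-\theta)+\tilde b(s)\big(Y(z)-x(z-\theta)\big)\pm\eta\theta t_j\,b(s)Y'(z).\tag{13}$$
By (10) and (12), $\varphi_j^\pm=\mathrm{id}+O(\eta w_j)$. The difference $\varphi_j^+-\varphi_j^-$ equals $2\eta t_jbY'$ times the average of $1/v$ between the two values in (13). By (10), $Y'$ times this average is $1+O(\eta)$. Hence
$$\psi_j:=\varphi_j^+\circ(\varphi_j^-)^{-1}=\mathrm{id}+2\eta t_jb+O(\eta^2|t_j|).$$

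Let $A_0=\mathrm{id}+\tau b'$ and $A_j=\mathrm{id}$ for $j\ne0$. Assign to the four cells of block $j$, from left to right, the maps
$$A_j^{-1},\qquad\varphi_j^\pm,\qquad(\varphi_j^-)^{-1},\qquad A_j.$$
On a cell with map $\varphi$, let $\Sigma_\pm$ act as $s\mapsto\varphi(s)-1$. On the rest of the period $0\le x\le D$, let it act as $s\mapsto s-1$. Extend it to commute with $x\mapsto x+D$.

The maps $\Sigma_\pm$ differ only where $b\ne0$ in the second cell of a block. There, in the coordinate $x$, they equal $Y\pm\eta\theta t_jbY'$. At the translated point in $W_q$,
$$F_0(\Sigma_+)-F_0(\Sigma_-)=4\eta\theta t_j\,b\,Y'\,(Y+qD).$$
Now $dx=\theta v\,ds$, and $Y'(Y+qD)v$ is a polynomial in $x$ of degree at most $16L$. By (11), the CDFs $F_0\circ\Sigma_\pm$ have the properties stated in (d).

Let $\Gamma_\pm$ be the composition of all the cell maps in $W_0$, written from left to right. Then $\Gamma_-=\mathrm{id}$. Since $\tau^2\le\eta$, Taylor expansion gives
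$$A_0^{-1}\circ\psi_0\circ A_0=\mathrm{id}+2\eta b+2\eta\tau(b'^2-bb'')+O(\eta^2).$$
The deviations of the complete blocks from the identity have total size $O(\eta)$, so under composition they add up to an error $O(\eta^2)$. Using $\sum t_j=0$, we obtain
$$\Gamma_+=\mathrm{id}+\mu,\qquad\mu=2\eta\tau(b'^2-bb'')+O(\eta^2).$$
As $\eta=\sqrt\vartheta\,\tau$, for small $\vartheta$ we have $\mu=O(\eta\tau)$ and $\int_0^1\mu\ge2\eta\tau\int_0^1b'^2$.

**Step 4: solving for $H_\pm$.** Apply Lemma 11 to $\mu$. It gives $\gamma$ with $\|\gamma\|_{C^3}=O(\eta\tau)$, and $\lambda$ with $|\lambda|$ of order $\eta\tau$.

Let $\ell=\theta^{-1}\int_0^D1/v$ be the period in the coordinate $s$. Add to $v$ an $O(\theta)$ multiple of a fixed periodic bump vanishing on $W'$, so that $\ell\in\alpha+\lambda+\mathbb Z$, with $\alpha$ as in Lemma 11. This preserves the bounds on $v$ and changes none of the cell maps. Define
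$$g_-=\mathrm{id},\quad\ell_-=\ell,\qquad g_+(s)=(\mathrm{id}+\gamma)^{-1}(s+\ell)-\ell,\quad\ell_+=\ell-\lambda.$$
The equation in Lemma 11 then reads
$$g_\pm(\Gamma_\pm(s+\ell))=g_\pm(s)+\ell_\pm.\tag{14}$$

On one period, let $h_\pm$ equal $g_\pm$ to the left of the blocks and $g_\pm\circ\Gamma_\pm$ to their right. On a cell, let it equal $g_\pm$ composed with all cell maps up to and including that cell. Extend it by $h_\pm(s+\ell)=h_\pm(s)+\ell_\pm$. The pieces agree near cell boundaries, and they agree between periods by (14). So $h_\pm$ is a diffeomorphism, and by construction $h_\pm\circ\Sigma_\pm=h_\pm-1$.

Set $H_\pm(x)=\theta h_\pm(z(x)/\theta)$ and $D_\pm=\theta\ell_\pm$. Then (b) holds. The CDFs in (d) are $F_0\circ\Sigma_\pm$, so (d) holds. Moreover, $\theta|D_+-D_-|=\theta^2|\lambda|$ has order $\theta^2\eta\tau=\vartheta^{15/2}L^{-4}$, which gives (c).

**Step 5: log-concavity.** By (12), on one period $h_\pm-\mathrm{id}$ and its first three derivatives are $O(\tau w\mathbf 1_{W_0}+\eta\tau)$. Let $\bar w$ be the periodic extension of $w\mathbf 1_{W_0}$. The map $\phi(z)=\theta h_\pm(z/\theta)$ therefore satisfies
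$$\phi'=1+O(\tau),\qquad\phi''=O(\sqrt\vartheta),\qquad\phi'''=O\big(\sqrt\vartheta\,(1+L\bar w)\big).$$
The log-density of $z(X)$ is $\Lambda(z)=\log(2xv(x))$, for $0<x<1$. Since $\kappa$ is small and fixed,
$$\Lambda'=\frac vx+v'=O(1/x),\qquad\Lambda''=v\Big(\frac{v'}x-\frac v{x^2}+v''\Big)\le-c\,(x^{-2}+L\bar w),$$
with $c$ independent of $\vartheta$. The variable $H_\pm(X)=\phi(z(X))$ is log-concave provided
$$(\Lambda-\log\phi')''-(\Lambda-\log\phi')'\,\phi''/\phi'\le0.$$
The left side is $\Lambda''+O(\sqrt\vartheta\,(x^{-1}+L\bar w))$, which is negative for small $\vartheta$.

Finally, $H_\pm'=1+O(\kappa+\tau)$. The support of $H_\pm(X)$ thus has length at most two, so its variance is at most one. The interquartile range of $X$ is $(\sqrt3-1)/2>2D$, and this strict inequality persists under $H_\pm$. This proves (a). ∎

### C.3 Indistinguishability

Consider the two instances whose noise is $H_\pm(X)$, centered, and whose utilities are
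$$u^\pm=(0,\dots,0,\theta,D_\pm).$$
By Lemma 8(a), they satisfy (O), and they satisfy (V) with $V=1$.

**Lemma 9.** For every presented set $S$, the total variation distance between the two feedback laws is at most $CL\exp(-c\min\{L^2/m,L\})$. It is zero if $2|S|\le L$.

*Proof.* Undo the centering and apply $H_\pm^{-1}$ to all random utilities, which preserves rankings. In both instances, the first $k-2$ items now have CDF $F_0$. By Lemma 8(b), item $k$ has CDF $F_0(\cdot-D)$. Only item $k-1$, the *probe*, has different laws, so assume it is in $S$.

Let $K_o(x)$ be the probability of the list $o$ given that the probe has value $x$. This function is the same in both instances. Fix $x\in qD+[D/4,3D/4]$, and let $\wedge$ be the tent function of height one and half-width $D/8$ centered at $x$. For small real $\zeta$, the map $t\mapsto t+\zeta{\wedge}(t)$ is an increasing bijection. Changing variables gives, for $o=(i_1,\dots,i_r)$,
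$$K_o(x+\zeta)=\int_{t_1>\dots>t_r}\ \prod_{i\in S\setminus o}F_i^\zeta(t_r)\ \prod_{a=1}^rdF_{i_a}^\zeta(t_a).\tag{15}$$
Here $F_i^\zeta$ is the CDF of a point mass at $x$ for the probe. For any other item, with CDF $F_i$, it is $F_i(t+\zeta{\wedge}(t))$.

On the support of the tent, each such $F_i$ equals $t^2$, $(t-D)^2$ or $0$. So (15) is a polynomial in $\zeta$ of degree at most $2|S|$. Hence $K_o$ is a polynomial of that degree on $qD+[D/4,3D/4]$, and (15) extends to complex $\zeta$.

By Lemma 8(d) and integration by parts, the difference of the probe's two laws is supported on the $W_q$. On each of them it annihilates polynomials of degree at most $L$. This proves the second claim.

For complex $|\zeta|\le c$, write a nonzero $F_i^\zeta$ on the tent as $y(t)^2$. Both $y$ and $y'$ have argument $O(|\zeta|)$. Therefore $|F_i^\zeta|$ is a CDF, and $|dF_i^\zeta|\le(1+C|\zeta|^2)\,d|F_i^\zeta|$. At most $m$ differentials occur in (15), and the probabilities of all lists under the CDFs $|F_i^\zeta|$ sum to one. Thus
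$$\sum_o|K_o(x+\zeta)|\le e^{Cm|\zeta|^2}.\tag{16}$$

Expand each $K_o$ in Chebyshev polynomials on $W_q$. For $0<\sigma\le c$, apply (16) with imaginary $\zeta$ on the Bernstein ellipse of parameter $e^\sigma$. By Cauchy's formula, the coefficients of degree $a$ have total modulus at most $2e^{Cm\sigma^2-a\sigma}$. Degrees at most $L$ contribute nothing, so the total variation distance is at most $C\sigma^{-1}e^{Cm\sigma^2-L\sigma}$.

Choose $\sigma=c\min\{L/m,1\}$. If $L^2\ge m$, then $\sigma^{-1}\le CL$ and the first claim follows. If $L^2<m$, the claim is trivial. ∎

### C.4 Proof of Theorem 3

Compare the probe with the lottery that gives item $k$ with probability $2\theta/(D_++D_-)$ and item 1 otherwise. Under $u^\pm$, the difference in expected utility is
$$\frac{\theta(D_\mp-D_\pm)}{D_++D_-}.$$
These two numbers have opposite signs and modulus at least $c_0L^{-4}$, for a universal $c_0>0$. Scale both instances by $\sqrt V$, and take $L=\lfloor(c_0/\bar\varepsilon)^{1/4}\rfloor$. Then no output is cardinally $\varepsilon$-accurate for both.

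Run an algorithm on both instances with the same internal randomness, coupling the feedback maximally while the histories agree. A PAC algorithm must make the histories separate before stopping with probability at least $1-2\delta\ge1/2$.

If all presented sets have size at most $m$ and $\bar\varepsilon\le cm^{-4}$, then $L\ge2m$. By Lemma 9 the histories never separate, which proves part 2.

In general, the separation probability is at most $\mathbb E[T]$ times the bound of Lemma 9. Thus $n^\star\ge cL^{-1}\exp(c\min\{L^2/m,L\})$. Theorem 2 gives $n^\star\ge cL$. The geometric mean of these two bounds proves part 1. ∎

### C.5 Proof of Theorem 4

Let $r=\sqrt{\log k/n}+(k\min\{k,\log n\})^{-2}$, so that $r\le C$.

*Lower bound.* Suppose accuracy $\varepsilon$ is attainable. If $\bar\varepsilon>c$, there is nothing to prove. Otherwise, Theorem 2 gives $\bar\varepsilon\ge c\sqrt{\log k/n}$, and Theorem 3(2) gives $\bar\varepsilon\ge ck^{-4}$. Given the latter, Theorem 3(1) gives $1/(k\sqrt{\bar\varepsilon})\le C\log n$. Together these imply $\bar\varepsilon\ge cr$.

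*Upper bound.* Take $\bar\varepsilon=C'r$ with $C'$ large. If $\bar\varepsilon>1$, output zero. Its error is $O(\varepsilon)$, because $\Delta_u\le C\sqrt V$ by (1) and (O).

Otherwise, Theorem 1 applies, and its first term is at most $Cn/C'^2$. If $\bar\varepsilon\ge k^{-2}$, the exponential term is at most a constant times the first. If $\bar\varepsilon<k^{-2}$, then $n\ge C'^2k^4$ and $\exp(C/(k\sqrt{\bar\varepsilon}))\le\sqrt n$. In both cases $T\le n$ for large $C'$. ∎

## D Auxiliary Results

### D.1 A Symmetric Approximation of the Exponential

**Lemma 10.** Let $x\in[0,1]^g$ have mean $\bar x$, with $|x_a-\bar x|\le d$ for all $a$. For complex $|z|\le g/100$,
$$\big|\Phi_z(x)e^{-\mathrm iz\bar x}-1\big|\le e^{2|\operatorname{Im}z|}\Big(e^{C|z|^2d^2/g}-1+C|z|^2e^{-0.9g}\Big).$$

*Proof.* Let $P(t)=\sum_{a\le g}(\mathrm izt)^a/a!$. A symmetric multi-affine polynomial is determined by its diagonal, and the diagonal of $\Phi_z$ is $P$. Therefore
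$$\Phi_z(x)=\sum_{a=0}^gP^{(a)}(\bar x)\frac{(g-a)!}{g!}\,e_a(x-\bar x).$$
The term $a=1$ vanishes. We use the tail bound $\sum_{j\ge r}|z|^j/j!\le e^{e|z|-r}$. It gives $|P(\bar x)-e^{\mathrm iz\bar x}|\le C|z|^2e^{-0.9g}$.

For $a\ge2$, we have $|P^{(a)}(\bar x)|\le(e|z|)^ae^{|\operatorname{Im}z|}$. This follows from the tail bound when $a\le g/2$, and from $e^{|z|}\le e^a$ otherwise.

For complex $t$, the AM–GM inequality gives $\prod_a|1+t(x_a-\bar x)|^2\le e^{g|t|^2d^2}$. Cauchy's estimate then yields $|e_a(x-\bar x)|\le(egd^2/a)^{a/2}$. Also $g!/(g-a)!\ge(g/e)^a$.

With $y=e^5|z|^2d^2/g$, the terms with $a\ge2$ thus have total modulus at most
$$e^{|\operatorname{Im}z|}\sum_{a\ge2}(y/a)^{a/2}\le3e^{|\operatorname{Im}z|}(e^y-1)\le e^{|\operatorname{Im}z|}(e^{3y}-1).$$
Multiplying by $e^{-\mathrm iz\bar x}$ completes the proof. ∎

### D.2 Local Conjugacy of Circle Maps

**Lemma 11.** Let $\alpha=(\sqrt5-1)/2$. There are an integer $r\ge6$ and a constant $c>0$ with the following property. For every smooth $1$-periodic $\mu$ with $\|\mu\|_{C^r}\le c$, there exist $\lambda\in\mathbb R$ and a smooth, $1$-periodic, mean-zero $\gamma$ with $\|\gamma\|_{C^6}\le1/2$ such that
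$$\gamma(s+\alpha)-\gamma(s)=\mu(s+\gamma(s))+\lambda.$$
Moreover, $\|\gamma\|_{C^3}\le C\|\mu\|_{C^6}$ and $\lambda=-\int_0^1\mu+O(\|\mu\|_{C^6}^2)$.

*Proof.* The existence statement is the Arnold–Moser–Herman local conjugacy theorem; see Herman (1979, Annexe), and Alazard and Shao (2023, Section 2) for a recent account.

The right side of the equation has Fourier coefficients $O(|j|^{-6}\|\mu\|_{C^6})$ for $j\ne0$, and $|e^{2\pi\mathrm ij\alpha}-1|\ge c/|j|$. So the coefficients of $\gamma$ are $O(|j|^{-5}\|\mu\|_{C^6})$, which gives the $C^3$ bound. Integrating the equation over one period gives the formula for $\lambda$. ∎
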